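# Optimal Full-Matrix Preconditioning Is Not Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. bound the cost of finding an $\varepsilon$-critical point with full-matrix adaptive regularization by $O(\mu^2LM\sigma^2/\varepsilon^4)$, where $\mu$ is an *adaptive ratio*. We determine the best ratio that any algorithm can guarantee. For every curvature bound $H$ and noise covariance bound $\Sigma$, the minimax complexity is $\Theta(M\operatorname{tr}Z/\varepsilon^4)$, where $Z$ solves
$$H^{-1}Z\Sigma^{-1}+\Sigma^{-1}ZH^{-1}=2I.$$
The optimal preconditioner is the identity plus a skew-symmetric matrix. It can beat SGD by an arbitrarily large factor, and symmetric $d\times d$ preconditioners, fixed or adaptive, by a factor of order $d^2$. We also give an algorithm that attains the optimal leading term without knowing $H$ or $\Sigma$, assuming only smoothness and bounded variance.

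## 1 Introduction

On an $L$-smooth function with initial gap $M$ and gradient variance $\sigma^2$, stochastic gradient descent (SGD) finds an $\varepsilon$-critical point with $O(LM\sigma^2/\varepsilon^4)$ samples [GL13]. This is optimal in the worst case [ACD+23]. Any advantage of preconditioning must therefore come from geometry that $L$ and $\sigma$ do not record.

In their analysis of the GGT optimizer, Agarwal et al. [ABC+19] express this advantage through a factor $\mu^2$. Their ratio $\mu$ is defined by the error that AdaGrad incurs on a sequence of proximal subproblems. This leaves open which ratio a given geometry permits, and whether preconditioners like AdaGrad's attain it.

We answer both questions. The best ratio is given by a linear matrix equation, and we prove a matching lower bound for all randomized algorithms. The optimal preconditioner is symmetric only when curvature and noise commute. Otherwise it turns the noise toward directions of low curvature, while leaving the expected first-order decrease unchanged.

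We then show that this preconditioner can be learned during optimization. The cost of learning is of lower order in $\varepsilon$, and the leading term loses no logarithm.

### 1.1 Related work

AdaGrad [DHS11] is now well studied on non-convex problems. Jiang et al. [JMM24] prove an advantage over SGD in the $\ell_1$ norm. Xie et al. [XWWL25] treat structured preconditioners, including full matrices, with curvature entering through $\operatorname{tr}H$. Gratton and Toint [GT26] give another unified analysis. Tight bounds are known for SignSGD and Muon under $\ell_\infty$ or spectral smoothness [TYZ26, TYZZ26, HPS26]. These bounds summarize curvature and noise by separate scalars. Ours depends on their relative orientation, and gives a gain already in the Euclidean norm used in [ABC+19].

The effect of curvature and noise on a fixed positive definite preconditioner is studied in [TPM+20]. Online learning of step sizes and preconditioners appears in [ZCO19, GCYU25, ZGYU26]. The closest non-convex result is the reduction of Hu and Simchi-Levi [HS26]. It learns symmetric preconditioners, and its bound is the SGD rate plus a regret against the identity.

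Skew-symmetric drifts are a classical way to accelerate diffusions and reduce their variance [HHS93, LNP13, DLP16]. They have been tuned adaptively for sampling [KY20] and applied to convex optimization [FIUY21]. To our knowledge, their minimax optimality for stochastic non-convex optimization is new.

Our proofs borrow several ideas. Randomizing a step so that a linearization becomes exact is the device of [CMO23], and we prove a second-order analogue. Lifting quadratic losses to linear losses on matrices is standard [WK06], as is estimating derivatives by Gaussian integration by parts [NS17]. Our general lower bound sums hard instances from [ACD+23]; separable sums are also used in [JMM24]. Our bound for symmetric methods adapts the orthogonal-noise construction of Drori and Shamir [DS20].

## 2 The SKEW algorithm

The parameter is a matrix $x\in\mathbb R^{d\times n}$, and preconditioners act on the left. The setting of [ABC+19] is $n=1$. We write $\|\cdot\|$ for the Frobenius norm, $\|u\|_H^2=\operatorname{tr}(u^\top Hu)$, and $\operatorname{sym}P=(P+P^\top)/2$.

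### 2.1 Skew-symmetric preconditioning

Suppose the curvature of $f$ is bounded by $H$, and the gradient noise $\xi$ satisfies $\mathbb E\xi\xi^\top\preceq\Sigma$. Put
$$V(P)=\operatorname{tr}(P^\top HP\Sigma).$$
Consider the update $x_{t+1}=x_t-\eta P\widetilde\nabla f(x_t)$, with $\operatorname{sym}P\succeq I$ and $\eta\le1/\|P^\top HP\|_{\rm op}$. The usual descent argument gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2M}{\eta T}+\eta V(P).\tag{1}$$
So $O(MV(P)/\varepsilon^4)$ steps suffice for small $\varepsilon$.

The constraint concerns only the symmetric part of $P$, which leaves the skew part free to reduce $V(P)$. For example, take
$$H=\begin{pmatrix}1&0\\0&\delta\end{pmatrix},\qquad \Sigma=\frac12\begin{pmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{pmatrix},\qquad P=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.\tag{2}$$
Then $V(I)\ge1/2$, whereas $V(P)=4\delta$.

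### 2.2 Learning the preconditioner

Let $k=1+d(d-1)/2$. For $\theta=(\theta_0,\dots,\theta_{k-1})$, let $P_\theta=\theta_0I+K_\theta$, where $K_\theta$ is skew-symmetric with entries $\theta_1,\dots,\theta_{k-1}$ above the diagonal.

The progress of a step is a non-convex function of $\theta$. SKEW therefore samples $\theta$, and runs online gradient descent on its second-moment matrix $X$. Below, a *batch* is the mean of $B$ fresh stochastic gradients. The convex set $\mathcal X$, the weight $\omega$ and the scalar parameters are specified in Appendix A.2.

**Algorithm 1 (SKEW).** Start from $x_1$ and any $X_1\in\mathcal X$. For $t=1,\dots,T$:

1. Take a batch $g$ at $x_t$, and set $u_t=\Lambda g/(\Lambda+\|g\|)$.
2. Draw $\zeta\sim N(0,X_t)$. Set $\theta=\zeta$ with probability $(1+\sin\zeta_0)/2$, and $\theta=-\zeta$ otherwise.
3. Update $x_{t+1}=x_t-\eta P_\theta u_t$.
4. Draw $s\in[\tau,1/\tau]$ with density $1/(\ell s)$. Take batches $g'$ at $x_t-\eta\sqrt s\,P_\zeta u_t$ and $g''$ at $x_t$.
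5. Define $q,h\in\mathbb R^k$ by
$$q_j=\langle g''-g',P_{e_j}u_t\rangle,\qquad h=\omega(s,\zeta_0)X_t^{-1}\zeta-\partial_z\omega(s,\zeta_0)\,e_0.$$
6. Set $\widehat A_t=(\ell\sqrt s/\eta)\operatorname{sym}(qh^\top)$. Let $X_{t+1}$ be the Frobenius projection of $X_t-\gamma\widehat A_t$ onto $\mathcal X$.

Output a uniformly random one of $x_1,\dots,x_T$.

## 3 A convergence rate analysis with the optimal ratio

### 3.1 The optimal adaptive ratio

Let $\Sigma(x)$ be the noise covariance at $x$, and let $H\preceq LI$ be any curvature bound for $f$. Define
$$\mu_\star^2=\frac1{L\sigma^2}\ \inf_{K=-K^\top}\ \sup_x\ \operatorname{tr}\big((I+K)^\top H(I+K)\Sigma(x)\big).$$
The choice $H=LI$ is always valid, so this definition adds no assumption. Taking $K=0$ shows that $\mu_\star\le1$.

The ratio $\mu$ of [ABC+19] is a property of a run, so we compare the two ratios over all problems with a given geometry $(H,\Sigma)$. The worst-case value of $\mu$ is at least a constant for *every* geometry (Appendix A.5). In contrast, $\mu_\star^2\le4\delta$ in example (2).

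### 3.2 Convergence rate guarantees

Here are the three results in brief. Appendix A has the precise statements and proofs. All constants are universal.

**Theorem 3.1.** *Let $f$ be $L$-smooth with initial gap at most $M$, and let the oracle have variance at most $\sigma^2$. Given only $L,M,\sigma,\varepsilon$, SKEW with restarts finds $x$ with $\mathbb E\|\nabla f(x)\|\le\varepsilon$. As $\varepsilon\to0$, its expected number of oracle calls is*
$$\big(O(\mu_\star^2)+o(1)\big)\frac{LM\sigma^2}{\varepsilon^4}.$$

**Theorem 3.2.** *Fix any $H,\Sigma\succ0$, and let $Z$ solve $H^{-1}Z\Sigma^{-1}+\Sigma^{-1}ZH^{-1}=2I$. For all small $\varepsilon$, the minimax complexity over problems with these bounds and arbitrary $n$ is $\Theta(M\operatorname{tr}Z/\varepsilon^4)$. SKEW attains it.*

**Theorem 3.3.** *On the same class, SGD needs $\Omega(M\operatorname{tr}(H\Sigma)/\varepsilon^4)$ calls. For every $d$ there is a geometry on which preconditioning by symmetric matrices computed from gradient Gram matrices is slower than optimal by a factor $\Omega(d^2)$. The best symmetric preconditioner never loses more than $O(d^2)$.*

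## 4 Conclusion

The best adaptive ratio for a geometry $(H,\Sigma)$ is $\sqrt{\operatorname{tr}Z/(L\sigma^2)}$, up to a universal constant. It can be attained without knowing the geometry, and symmetric preconditioning can fall far short of it.

These results concern oracle complexity. The upper bound holds for every $n$, while the lower bounds let $n$ grow with $1/\varepsilon$. Theorem 3.3 does not cover momentum, although Theorem 3.2 does. SKEW maintains a $k\times k$ matrix and has a large lower-order term, and we make no claim about its practical speed.

## A Full convergence analysis

### A.1 Setting: curvature and noise as matrices

We take $x_1=0$ and make two assumptions.

**(A1)** The function $f$ is differentiable, $f(0)-\inf f\le M$, and for some $0\preceq H\preceq LI$,
$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\tfrac12\|u\|_H^2\qquad\text{for all }x,u.$$
In particular, $\nabla f$ is $L$-Lipschitz.

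**(A2)** A query at $x$ returns $\nabla f(x)+\xi$, using fresh randomness. Here $\mathbb E\xi=0$, and $\Sigma(x)=\mathbb E\xi\xi^\top$ has trace at most $\sigma^2$.

For $H,\Sigma\succ0$, let $\mathcal F(H,\Sigma,M)$ be the class of such problems, over all $n$, with $\Sigma(x)\preceq\Sigma$ everywhere. For this class we set $L=\|H\|_{\rm op}$ and $\sigma^2=\operatorname{tr}\Sigma$.

The proofs also cover the other norms used in recent work. Write
$$\|g\|_{\mathcal C}^2=\inf_{C\in\mathcal C}\operatorname{tr}(g^\top Cg),$$
where $\mathcal C$ is one of three closed convex sets.

| $\mathcal C$ | Resulting norm |
|---|---|
| $\{I\}$ | Euclidean (Frobenius) |
| $\{C\succ0:\operatorname{tr}C^{-1}\le1\}$ | nuclear |
| diagonal members of the previous set | sum of row norms ($\ell_1$ if $n=1$) |

In each case every $C\in\mathcal C$ satisfies $C\succeq I$, so $\|g\|\le\|g\|_{\mathcal C}$. Section 3 is the case $\mathcal C=\{I\}$.

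### A.2 A general form of SKEW

Let $\theta\mapsto P_\theta$ be any linear map $\mathbb R^k\to\mathbb R^{d\times d}$ with $\|P_\theta\|_{\rm op}\le\|\theta\|$. The map of Section 2.2 qualifies, because $P_\theta^\top P_\theta=\theta_0^2I+K_\theta^\top K_\theta$ and $\|K_\theta\|_{\rm op}^2\le\|K_\theta\|^2/2$. For the other two norms, take $k=d^2+1$ and let $\theta_1,\dots,\theta_{d^2}$ be the entries of $P_\theta$. Set
$$\Theta=\{\theta:\theta_0=1,\ \operatorname{sym}P_\theta\in\mathcal C\}.$$

The algorithm takes two tuning parameters, $v>0$ and $R\ge1$. With $b=e^{-1/2}$ and a sufficiently large universal constant $C_0$, put
$$\kappa=\max\{1,L\sigma^2/v\},\qquad \beta=\frac1{k\kappa},\qquad\alpha=\frac\beta{2R^2},\qquad\tau=(6\kappa R^2)^{-2},\qquad\ell=2\log\frac1\tau,$$
$$B=\Big\lceil\frac v{LR^2\varepsilon^2}\Big\rceil,\qquad\Lambda=8\kappa R^3\varepsilon,\qquad\eta=\frac b{256LR^2},$$
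$$\Gamma^2=C_0\ell^2k^2\kappa^3R^{10}L^2\varepsilon^2,\qquad\gamma=\frac{2L}{\kappa\Gamma^2},\qquad T=\Big\lceil\frac{16(M+2\eta^2R^4/\gamma)}{b\eta\varepsilon^2}\Big\rceil.$$
The domain and the weight are
$$\mathcal X=\{X=X^\top:\ X\succeq\alpha I,\ \operatorname{tr}X\le2R^2,\ Xe_0\in\Theta\},$$
$$\omega(s,z)=\begin{cases}1+bz/\sqrt s,&s\le1,\\ b\big(z/\sqrt s-e^{1/(2s)}\sin(z/\sqrt s)\big),&s>1.\end{cases}$$

### A.3 Main theorem and proof

**Theorem A.1.** *Assume (A1) and (A2). Suppose some $\theta^*\in\Theta$ with $\|\theta^*\|\le R$ satisfies $\operatorname{tr}(P_{\theta^*}^\top HP_{\theta^*}\Sigma(x))\le v$ for all $x$. Then Algorithm 1 outputs $x$ with $\mathbb E\|\nabla f(x)\|_{\mathcal C}\le\varepsilon$. Its number of oracle calls is*
$$3BT=O\left(\Big(1+\frac v{LR^2\varepsilon^2}\Big)\Big(\frac{LR^2M}{\varepsilon^2}+\ell^2k^2\kappa^4R^{12}\Big)\right).\tag{3}$$

The bound is $O(Mv/\varepsilon^4)$ plus terms of order $\varepsilon^{-2}$, and it does not depend on $n$. The algorithm does not use $H$, $\Sigma(\cdot)$ or $\theta^*$. It uses $v$, much as the algorithm of [ABC+19] uses $\mu$. We remove the need for $v$ and $R$ at the end of this subsection.

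We state two lemmas, derive the theorem from them, and then prove the lemmas. The first expresses the Taylor remainder of a random step as the inner product of $X$ with a weighted average of Hessians.

**Lemma A.2.** *Let $\psi:\mathbb R^k\to\mathbb R$ have a Lipschitz gradient, so that $\nabla^2\psi$ exists almost everywhere. Let $X\succ0$ with $X_{00}=1$, and draw $\zeta,\theta$ as in step 2. Then*
$$\mathbb E\psi(\theta)-\psi(0)=b\langle\nabla\psi(0),Xe_0\rangle+\frac12\int_0^\infty\mathbb E\big[\omega(s,\zeta_0)\langle\nabla^2\psi(\sqrt s\zeta),X\rangle\big]\,ds.$$
*Moreover, $\int_0^\infty\mathbb E|\omega(s,\zeta_0)|\,ds\le3$, and the part of this integral outside $[\tau,1/\tau]$ is at most $3\sqrt\tau$.*

Let $\mathbb E_t$ condition on everything up to and including step 1 of round $t$. Define
$$\psi_t(\theta)=\eta^{-2}f(x_t-\eta P_\theta u_t),\qquad A_t=\int_\tau^{1/\tau}\mathbb E_t\big[\omega(s,\zeta_0)\nabla^2\psi_t(\sqrt s\zeta)\big]\,ds.$$

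**Lemma A.3.** *We have $\mathbb E_t\widehat A_t=A_t$ and $\mathbb E_t\|\widehat A_t\|^2\le\Gamma^2\|u_t\|^2$.*

**Proof of Theorem A.1.** Write $\nabla_t=\nabla f(x_t)$, $P^*=P_{\theta^*}$ and $\bar P_t=P_{X_te_0}$. Then $\operatorname{sym}\bar P_t\in\mathcal C$ and
$$\|\bar P_t\|_{\rm op}^2\le\|X_te_0\|^2\le\operatorname{tr}X_t\le2R^2.$$

*One step.* By (A1), at almost every point and for all $y\in\mathbb R^k$,
$$|y^\top\nabla^2\psi_t\,y|\le\|P_yu_t\|_H^2\le L\|u_t\|^2\|y\|^2.\tag{4}$$
Apply Lemma A.2 to $\psi_t$. The integral outside $[\tau,1/\tau]$ is at most $3\sqrt\tau\cdot2R^2L\|u_t\|^2=(L/\kappa)\|u_t\|^2$. Hence
$$\mathbb E_tf(x_{t+1})-f(x_t)\le-b\eta\langle\nabla_t,\bar P_tu_t\rangle+\frac{\eta^2}2\Big(\langle A_t,X_t\rangle+\frac L\kappa\|u_t\|^2\Big).\tag{5}$$

*Regret.* Let $X^*=\theta^*\theta^{*\top}+\beta(I-e_0e_0^\top)$. It satisfies $X^*e_0=\theta^*$ and $\operatorname{tr}X^*\le2R^2$. For $y=(y_0,y')$, the identity $\theta^*_0=1$ gives
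$$\|y\|^2\le2\langle\theta^*,y\rangle^2+2R^2\|y'\|^2\le y^\top X^*y/\alpha.$$
So $X^*\in\mathcal X$. By (4) and Lemma A.2,
$$\langle A_t,X^*\rangle\le3\|P^*u_t\|_H^2+3(L/\kappa)\|u_t\|^2.$$
Since $\|X_1-X^*\|^2\le8R^4$, the regret bound for online gradient descent [Zin03] reads
$$\sum_t\langle\widehat A_t,X_t-X^*\rangle\le\frac{4R^4}\gamma+\frac\gamma2\sum_t\|\widehat A_t\|^2.$$
Take expectations, and use Lemma A.3 with $\gamma\Gamma^2/2=L/\kappa$. Summing (5) then gives
$$-M\le\frac{2\eta^2R^4}\gamma+\sum_t\mathbb E\Big[-b\eta\langle\nabla_t,\bar P_tu_t\rangle+\frac{\eta^2}2\Big(3\|P^*u_t\|_H^2+\frac{5L}\kappa\|u_t\|^2\Big)\Big].\tag{6}$$

*Damping.* Condition on the history before round $t$, and write $g=\nabla_t+\xi$. The choice of $B$ ensures
$$\mathbb E\|\xi\|^2\le\kappa R^2\varepsilon^2\le\Lambda^2,\qquad\mathbb E\|P^*\xi\|_H^2\le LR^2\varepsilon^2.$$
Put
$$c=\frac\Lambda{\Lambda+\|g\|},\qquad c_0=\frac\Lambda{\Lambda+\|\nabla_t\|},\qquad\Phi_t=c_0\|\nabla_t\|_{\mathcal C}^2.$$
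Then $|c-c_0|\le c_0\|\xi\|/\Lambda$, so $\mathbb Ec^2\le\mathbb Ec\le2c_0$. Jensen's inequality gives $\mathbb Ec\ge c_0/2$. Therefore
$$\begin{aligned}\mathbb E\langle\nabla_t,\bar P_tu_t\rangle&=(\mathbb Ec)\langle\nabla_t,\bar P_t\nabla_t\rangle+\mathbb E\big[(c-c_0)\langle\nabla_t,\bar P_t\xi\rangle\big]\\&\ge\frac{\Phi_t}2-\frac{c_0\|\nabla_t\|\varepsilon}4\ \ge\ \frac{\Phi_t}4-\frac{\varepsilon^2}{16}.\end{aligned}$$
Since $u_t=c\nabla_t+c\xi$ and $c\le1$, both $\mathbb E\|P^*u_t\|_H^2$ and $(L/\kappa)\mathbb E\|u_t\|^2$ are at most $LR^2(4\Phi_t+2\varepsilon^2)$.

*Conclusion.* Substitute these bounds into (6), and use $\eta LR^2=b/256$:
$$\frac{3b\eta}{16}\sum_t\Big(\mathbb E\Phi_t-\frac{\varepsilon^2}2\Big)\le M+\frac{2\eta^2R^4}\gamma.$$
By the choice of $T$, the average of $\mathbb E\Phi_t$ is at most $5\varepsilon^2/6$.

The function $\chi(r)=\Lambda r^2/(\Lambda+r)$ is convex and increasing on $[0,\infty)$. It satisfies $\chi(\|\nabla_t\|_{\mathcal C})\le\Phi_t$ and $\chi(\varepsilon)\ge8\varepsilon^2/9$. Jensen's inequality now gives $\mathbb E\|\nabla f(x)\|_{\mathcal C}\le\varepsilon$. Finally, $\eta R^4/(\gamma\varepsilon^2)=O(\ell^2k^2\kappa^4R^{12})$, which gives (3). ∎

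**Proof of Lemma A.2.** Let $p_s$ be the density of $N(0,sX)$, and let $a=Xe_0$. The three functions
$$p_s(y),\qquad-\langle a,\nabla p_s(y)\rangle=\frac{y_0}sp_s(y),\qquad\operatorname{Im}p_s(y-ia)=e^{1/(2s)}\sin(y_0/s)\,p_s(y)$$
all solve the heat equation $\partial_sp=\frac12\langle X,\nabla^2p\rangle$. Let $I_1(s),I_2(s),I_3(s)$ be the integrals of $\psi$ against them. Since $\psi$ grows at most quadratically, we may differentiate under the integral and integrate by parts twice. Thus $I_j'(s)$ is the integral of $\frac12\langle X,\nabla^2\psi\rangle$ against the same function.

As $s\to0$, we have $I_1(s)\to\psi(0)$ and
$$I_2(s)=\mathbb E\langle a,\nabla\psi(\sqrt s\zeta)\rangle\to\langle a,\nabla\psi(0)\rangle.$$
The vector $\theta$ has density $(1+\sin y_0)p_1(y)$, so
$$\mathbb E\psi(\theta)=(I_1+bI_2)(1)+b(I_3-I_2)(1).\tag{7}$$

For standard normal $z$, we have $\mathbb E\cos(rz)=e^{-r^2/2}$ and $\mathbb E[z\sin(rz)]=re^{-r^2/2}$. For $s\ge1$ these give
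$$\mathbb E\big(e^{1/(2s)}\sin(z/\sqrt s)-z/\sqrt s\big)^2=\sinh(1/s)-1/s\le\frac1{4s^3}.\tag{8}$$
The $L^2$ norm of $\psi(\sqrt s\zeta)$ is $O(s)$. By Cauchy–Schwarz, $(I_3-I_2)(s)\to0$ as $s\to\infty$. The identity follows by integrating the derivative of the first term of (7) over $(0,1]$, and that of the second over $[1,\infty)$.

For $s\le1$ we have $\mathbb E|\omega|\le\sqrt{1+b^2/s}\le1.17\,s^{-1/2}$. For $s>1$, (8) gives $\mathbb E|\omega|\le0.31\,s^{-3/2}$. Integrating proves both remaining claims. ∎

**Proof of Lemma A.3.** Given $s$ and $\zeta$, the mean of $q$ is $\eta(\nabla\psi_t(\sqrt s\zeta)-\nabla\psi_t(0))$. For Lipschitz $\phi$ and fixed $s$, Gaussian integration by parts gives $\mathbb E[\phi(\zeta)h]=\mathbb E[\omega(s,\zeta_0)\nabla\phi(\zeta)]$. Hence
$$\mathbb E_t[qh^\top\mid s]=\eta\sqrt s\ \mathbb E_t\big[\omega(s,\zeta_0)\nabla^2\psi_t(\sqrt s\zeta)\mid s\big].$$
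Averaging over $s$ proves the first claim.

For the second claim, we use
$$|\omega|,\ |\partial_z\omega|\le\frac{2+z^2}{\max\{\sqrt s,s\}}.$$
This is immediate for $s\le1$. For $s>1$ it follows from $e^{1/(2s)}-1\le1/s$ and $|\sin y-y|,\,|\cos y-1|\le y^2/2$. Thus both $s\|h\|^2$ and $s^2\|h\|^2$ are at most $Y^2$, where
$$Y=(2+\zeta_0^2)(1+\|X_t^{-1}\zeta\|).$$
Next, $\|q\|\le\|g'-g''\|\,\|u_t\|$. Since $\|u_t\|\le\Lambda$,
$$\mathbb E_t\big[\|g'-g''\|^2\mid s,\zeta\big]\le L^2\eta^2s\|\zeta\|^2\Lambda^2+2\kappa R^2\varepsilon^2.$$
Consequently,
$$\mathbb E_t\|\widehat A_t\|^2\le\ell^2\|u_t\|^2\ \mathbb E_t\Big[Y^2\big(L^2\Lambda^2\|\zeta\|^2+2\kappa R^2\varepsilon^2/\eta^2\big)\Big].$$
We have $\mathbb E_t\|\zeta\|^2\le2R^2$ and $\mathbb E_t\|X_t^{-1}\zeta\|^2\le k/\alpha=2k^2\kappa R^2$. For a Gaussian vector, each fixed $L^p$ norm is at most a constant times the $L^2$ norm. Hölder's inequality therefore bounds the last expectation by $O(k^2\kappa^3R^{10}L^2\varepsilon^2)$. ∎

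**Proof of Theorem 3.1.** Use the map of Section 2.2, with $R=\log(e+1/\varepsilon)$. In stage $j=0,1,\dots$, run Algorithm 1 with accuracy $\varepsilon/32$ and parameter $v_j=2^jL\sigma^2/R$. Average $\lceil2^{j+10}\sigma^2/\varepsilon^2\rceil$ fresh gradients at its output. Return that output if the average has norm at most $\varepsilon/2$.

The test error in stage $j$ has mean square at most $2^{-j-10}\varepsilon^2$. The returned point therefore satisfies
$$\mathbb E\|\nabla f(x)\|\le\frac\varepsilon2+\Big(\sum_j2^{-j-10}\varepsilon^2\Big)^{1/2}\le\varepsilon.$$

Fix any $v>\mu_\star^2L\sigma^2$. For small $\varepsilon$ we have $v_0\le v$, and the hypothesis of Theorem A.1 holds whenever $v_j\ge v$. By Markov's inequality, each such stage fails its test with probability at most $1/8$.

Since $\kappa\le R$, (3) shows that stage $j$ costs $O(Mv_j/\varepsilon^4)$ for small $\varepsilon$, uniformly in $j$. Summing the geometric series gives expected cost $O(Mv/\varepsilon^4)$. Now let $v\downarrow\mu_\star^2L\sigma^2$. ∎

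### A.4 A matching lower bound for every geometry

Fix $H,\Sigma\succ0$, and let
$$V_\star=\min\{V(P):\operatorname{sym}P\in\mathcal C\}.$$
The minimizer $P_\star$ exists and is unique, because $V$ is a positive definite quadratic form.

**Theorem A.4.** *There are universal $c,c'>0$ such that the following holds whenever $\varepsilon^2\le c'M\lambda_{\min}(H)$. If a randomized algorithm makes $N$ calls and achieves $\mathbb E\|\nabla f(x)\|_{\mathcal C}\le\varepsilon$ on all of $\mathcal F(H,\Sigma,M)$, then*
$$N+1\ge cMV_\star/\varepsilon^4.$$

Theorem A.1 applies to this class with $v=V_\star$. So for small $\varepsilon$, the minimax complexity is $\Theta(MV_\star/\varepsilon^4)$ in all three norms. Together with the last claim of the next lemma, this proves Theorem 3.2.

**Lemma A.5.** *The matrix $Z=HP_\star\Sigma$ is symmetric, and $\operatorname{tr}(CZ)\ge V_\star$ for all $C\in\mathcal C$. There are nonzero vectors $w_1,\dots,w_d$ and numbers $\lambda_i\ge\lambda_{\min}(H)$ such that, with $\rho_i=w_i^\top H^{-1}w_i$,*
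$$\Sigma=\sum_iw_iw_i^\top,\qquad Z=\sum_i\lambda_iw_iw_i^\top,\qquad V_\star=\sum_i\lambda_i^2\rho_i.$$
*If $\mathcal C=\{I\}$, then $V_\star=\operatorname{tr}Z$, and $Z$ is the unique solution of $H^{-1}Z\Sigma^{-1}+\Sigma^{-1}ZH^{-1}=2I$.*

In the Euclidean case, it follows that $P_\star=I$ exactly when $H$ and $\Sigma$ commute. Otherwise $V_\star<\operatorname{tr}(H\Sigma)$.

We also use the following published result.

**Fact** ([ACD+23, Theorem 3], with unit variance). *There are universal $c_1,c_2>0$ with the following property. Let $\varepsilon'\le c_2\sqrt{L'M'}$. In some finite dimension, there is a distribution over functions $F$ with $L'$-Lipschitz gradient and $F(0)-\inf F\le M'$, equipped with unbiased oracles of variance at most $1$. On this distribution, every randomized algorithm making $N$ calls, where $N+1<c_1L'M'/\varepsilon'^4$, outputs $y$ with $\mathbb E\|\nabla F(y)\|>\varepsilon'$.*

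**Proof of Theorem A.4.** Draw $F_1,\dots,F_d$ independently from the Fact, with parameters
$$L_i=\frac1{\rho_i},\qquad M_i=\frac{M\lambda_i^2\rho_i}{V_\star},\qquad\varepsilon_i^2=\frac{4\varepsilon^2\lambda_i}{V_\star}.$$
These are admissible if $4\varepsilon^2\le c_2^2M\lambda_{\min}(H)$. For every $i$,
$$\frac{L_iM_i}{\varepsilon_i^4}=\frac{MV_\star}{16\varepsilon^4}.$$

Split the columns of $x$ into blocks $x^{(1)},\dots,x^{(d)}$ of the appropriate widths, and set
$$f(x)=\sum_iF_i\big(x^{(i)\top}w_i\big).$$
The oracle returns $w_i(\widetilde\nabla F_i)^\top$ in block $i$, using independent oracles for the $F_i$.

This problem lies in $\mathcal F(H,\Sigma,M)$. Its gap is at most $\sum_iM_i=M$, and its noise covariance is at most $\sum_iw_iw_i^\top=\Sigma$. Since $w_iw_i^\top\preceq\rho_iH$, its Taylor remainder is bounded in absolute value by
$$\tfrac12\sum_iL_i\|u^{(i)\top}w_i\|^2\le\tfrac12\|u\|_H^2.$$

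Suppose $N+1<c_1MV_\star/(16\varepsilon^4)$. An algorithm for $f$ yields one for $F_i$, by simulating the other summands. So at its output, $r_i=\|\nabla F_i(x^{(i)\top}w_i)\|$ satisfies $\mathbb Er_i>\varepsilon_i$ for every $i$.

We have $\nabla f\,\nabla f^\top=\sum_ir_i^2w_iw_i^\top$. Hence $\|\nabla f\|_{\mathcal C}=\nu(r)$, where
$$\nu(r)=\big\|[r_1w_1,\dots,r_dw_d]\big\|_{\mathcal C}=\Big(\inf_{C\in\mathcal C}\sum_ir_i^2\,w_i^\top Cw_i\Big)^{1/2}.$$
The first expression shows that $\nu$ is convex. The second shows that it is nondecreasing in each $r_i\ge0$. Therefore
$$\mathbb E\|\nabla f\|_{\mathcal C}\ge\nu(\varepsilon_1,\dots,\varepsilon_d)=2\varepsilon\Big(\inf_{C\in\mathcal C}\frac{\operatorname{tr}(CZ)}{V_\star}\Big)^{1/2}\ge2\varepsilon.$$
So the algorithm fails on some member of the class. ∎

**Proof of Lemma A.5.** Since $\nabla V(P_\star)=2Z$, optimality gives $\langle Z,P-P_\star\rangle\ge0$ for all feasible $P$. Adding any skew-symmetric matrix preserves feasibility, so $Z$ is symmetric. Taking $P=C$ gives $\operatorname{tr}(CZ)\ge\langle Z,P_\star\rangle=V_\star$.

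Let $o_1,\dots,o_d$ be an orthonormal eigenbasis of $\Sigma^{-1/2}Z\Sigma^{-1/2}$, with eigenvalues $\lambda_i$. Setting $w_i=\Sigma^{1/2}o_i$ gives the decompositions of $\Sigma$ and $Z$. Moreover, $HP_\star w_i=Z\Sigma^{-1}w_i=\lambda_iw_i$. It follows that
$$V_\star=\sum_i\|P_\star w_i\|_H^2=\sum_i\lambda_i^2\rho_i,\qquad\lambda_i\rho_i=w_i^\top P_\star w_i\ge\|w_i\|^2\ge\lambda_{\min}(H)\rho_i.$$

If $\mathcal C=\{I\}$, the matrix equation says that $\operatorname{sym}P_\star=I$, and $V_\star=\langle Z,P_\star\rangle=\operatorname{tr}Z$. The solution is unique because $H^{-1}\otimes\Sigma^{-1}+\Sigma^{-1}\otimes H^{-1}\succ0$. ∎

### A.5 Examples: the advantage over symmetric preconditioning

We return to the Euclidean norm. Let $\mathcal S$ be a linear space of $d\times d$ matrices containing $I$, and put
$$V_{\mathcal S}=\min\{V(P):P\in\mathcal S,\ \operatorname{sym}P\succeq I\}.$$

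An *$\mathcal S$-method* iterates $x_{t+1}=x_t-P_tg_t$, with $g_t=\widetilde\nabla f(x_t)$. Here $P_t\in\mathcal S\setminus\{0\}$ is any deterministic function of $t$, the problem parameters, and the matrices $(g_rg_s^\top)_{r,s\le t}$.

Scalar matrices give SGD with any positive step sizes, and AdaGrad-Norm. Symmetric matrices give the left-acting forms of full-matrix AdaGrad and GGT, with any window, damping and positive schedule.

**Theorem A.6.** *Let $4\varepsilon^2\le M\lambda_{\min}(H)$ and $T\le MV_{\mathcal S}/(32\varepsilon^4)$. For every $\mathcal S$-method, there is a problem in $\mathcal F(H,\Sigma,M)$ on which, surely, $\|\nabla f(x_t)\|=2\varepsilon$ for all $t\le T+1$.*

By (1), a fixed member of $\mathcal S$ matches this bound up to a constant for small $\varepsilon$.

**Proof.** The maximum of $\lambda_{\min}(\operatorname{sym}P)$ over $P\in\mathcal S$ with $V(P)\le1$ equals $V_{\mathcal S}^{-1/2}$. By the minimax theorem, there is $S\succeq0$ with trace one such that
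$$\operatorname{tr}(PS)\le\sqrt{V(P)/V_{\mathcal S}}\qquad\text{for all }P\in\mathcal S.\tag{9}$$

*The trajectories.* Let $x$ consist of $d\times d$ blocks numbered $0,\dots,T$. Let $G$ equal $2\varepsilon S^{1/2}$ in block $0$ and vanish elsewhere. We will arrange that $g_t$ equals $G$ plus the noise $\pm\Sigma^{1/2}$ in block $t$, with a uniform random sign.

In that case $g_rg_s^\top=4\varepsilon^2S+\mathbf 1_{r=s}\Sigma$, so the matrices $P_t$ do not depend on the signs. Let $\mathcal Y_t$ be the finite set of resulting values of $x_t$. These sets are disjoint because $P_t\ne0$.

For $y\in\mathcal Y_t$, define
$$a_y=\frac14\sum_{s<t}V(P_s),\qquad Q_y^\pm(x)=a_y+\langle G,x\rangle\pm\frac12\|x-y\|_H^2.$$
If $y\in\mathcal Y_t$ and $y'\in\mathcal Y_{t'}$ with $t\le t'$, then blocks $t,\dots,t'-1$ show that $|a_y-a_{y'}|\le\frac14\|y-y'\|_H^2$. Hence $Q_y^-\le Q_{y'}^+$ everywhere, for every pair $y,y'$. Also, by (9),
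$$\begin{aligned}\min_xQ_y^+(x)&=\sum_{s<t}\Big(\frac{V(P_s)}4-4\varepsilon^2\operatorname{tr}(P_sS)\Big)-\frac12\|G\|_{H^{-1}}^2\\&\ge-\frac{16T\varepsilon^4}{V_{\mathcal S}}-\frac{2\varepsilon^2}{\lambda_{\min}(H)}\ \ge\ -M.\end{aligned}$$

*The function.* We interpolate by a convex envelope, as in [ALM18]. Complete the square to write
$$Q_y^+(x)+\tfrac12\|x\|_H^2=\|x-m_y\|_H^2+c_y.\tag{10}$$
With $p$ ranging over probability vectors, set
$$W(x)=\min_p\Big\{\Big\|x-\sum_yp_ym_y\Big\|_H^2+\sum_yp_yc_y\Big\},\qquad f=W-\tfrac12\|\cdot\|_H^2.$$
The function $W$ is convex, being a partial minimum of a jointly convex function. The function $W-\|\cdot\|_H^2$ is concave, being a minimum of affine functions. So $f$ is differentiable and satisfies the curvature bound in (A1). Taking $p$ to be a point mass gives $f\le Q_y^+$.

Any convex $\phi$ lying below all the quadratics (10) also lies below $W$. Indeed, with $\bar m=\sum_yp_ym_y$,
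$$\phi(x)\le\sum_yp_y\,\phi(x+m_y-\bar m)\le\|x-\bar m\|_H^2+\sum_yp_yc_y.$$
Apply this to $Q_y^-+\frac12\|\cdot\|_H^2$ and to $-M+\frac12\|\cdot\|_H^2$. We obtain $Q_y^-\le f\le Q_y^+$ and $f\ge-M$. Thus $f(0)=0$, and $\nabla f(y)=G$ at every trajectory point.

Finally, let the oracle add the prescribed noise on $\mathcal Y_t$ for $t\le T$, and be exact elsewhere. Its covariance is at most $\Sigma$. By induction, $x_t\in\mathcal Y_t$ for all $t\le T+1$. ∎

**Proof of Theorem 3.3.** For scalar matrices, $V_{\mathcal S}=\operatorname{tr}(H\Sigma)$. Write $V_{\rm sym}$ for the value of $V_{\mathcal S}$ on symmetric matrices. By Theorem A.6 and (1), it remains to compare $V_{\rm sym}$ with $V_\star$.

Write $H=A^\top A$ and $\Sigma=A^\top DA$, with $D=\operatorname{diag}(s_1,\dots,s_d)$. Put $J=AA^\top$ and $Q=APA^\top$. Then
$$V(P)=\sum_{i,j}Q_{ij}^2s_j,$$
and $\operatorname{sym}P=I$ is equivalent to $\operatorname{sym}Q=J$. In particular, $V_\star\ge\sum_iJ_{ii}^2s_i$. The symmetric choice $Q=d\operatorname{diag}(J)\succeq J$ then gives $V_{\rm sym}\le d^2V_\star$.

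For the converse, choose
$$s_i=9^i,\qquad J=D^{-1/4}(I+\mathbf 1\mathbf 1^\top)D^{-1/4},\qquad A=J^{1/2}.$$
This geometry has condition numbers exponential in $d$. Let $a_{ij}=2\sqrt{s_is_j}/(s_i+s_j)$. Then $a_{ii}=1$ and $a_{ij}\le2\cdot3^{-|i-j|}$, so $\sum_{i\ne j}a_{ij}\le2d$. The feasible choice $Q_{ij}=2s_iJ_{ij}/(s_i+s_j)$ gives
$$V_\star\le\sum_{i,j}(1+\mathbf 1_{i=j})^2a_{ij}\le6d.$$

Now let $Q\succeq J$ be symmetric, and put $\widetilde Q=D^{1/4}QD^{1/4}$. Then $V(P)=\sum_{i,j}\widetilde Q_{ij}^2/a_{ij}$. By Cauchy–Schwarz,
$$d^4\le(\mathbf 1^\top\widetilde Q\mathbf 1)^2\le V(P)\sum_{i,j}a_{ij}\le3d\,V(P).$$
Hence $V_{\rm sym}\ge d^3/3\ge d^2V_\star/18$. ∎

**The ratio of [ABC+19].** Their algorithm first runs $m$ steps of AdaGrad on $f_1(x)=f(x)+\frac{3L}2\|x\|^2$. If $x'$ is the output and $x^*$ minimizes $f_1$, their ratio satisfies
$$\mu\ge\frac{\sqrt m\,\big(f_1(x')-f_1(x^*)\big)}{\sigma\|x^*\|}.$$

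Fix any $H,\Sigma\succ0$. Take $n=d$, $p=1/(2m)$, $G=(p\Sigma)^{1/2}$, and $f(x)=\langle G,x\rangle+\frac12\|x\|_H^2$. At the origin, let the oracle return $G/p$ with probability $p$ and zero otherwise. Let it be exact elsewhere. For large $m$, this problem lies in $\mathcal F(H,\Sigma,M)$.

With probability at least $1/2$, AdaGrad never moves. We have $f_1(0)-f_1(x^*)\ge\|G\|^2/(8L)$ and $\|x^*\|\le\|G\|/(3L)$, so on this event
$$\mu\ge\frac{3\sqrt m\,\|G\|}{8\sigma}=\frac3{8\sqrt2}.$$
Uniformly over the class, their bound is therefore no better than order $LM\sigma^2/\varepsilon^4$. Theorems A.1 and A.4 replace it by the optimal order $M\operatorname{tr}Z/\varepsilon^4$.
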